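# SHORT-STEP GRADIENT METHODS ON TAME PROBLEMS: NON-OSCILLATION AND SADDLE AVOIDANCE WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study gradient methods for functions which, like augmented Lagrangians, have a Lipschitz gradient but a discontinuous Hessian. We assume that the function is tame (semialgebraic, for example) and that the step size is constant and less than the reciprocal of the Lipschitz constant. We prove that a convergent sequence of iterates eventually stays inside or outside each tame set. It follows that, for almost every initial point with bounded iterates, the Hessians at the iterates exist and converge to a positive semidefinite matrix. Nothing is assumed about the rate of convergence or about second derivatives at the limit.

We apply this to two methods for problems with analytic data: relaxed gradient projection on a polyhedron and, under a linear independence assumption, a multiplier method with automatic penalty limitation. With short steps, and for almost every initial point whose iterates stay in a compact set, both converge to a point satisfying the weak second order necessary condition, whether or not strict complementarity holds.

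**Key Words:** nonlinear programming, multiplier methods, saddle points, strict complementarity, o-minimal structures

## 1. Introduction

Consider the problem

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\tag{1}$$

with Lagrangian $L(x,\lambda,\psi)$. A Kuhn-Tucker triplet $(\hat x,\hat\lambda,\hat\psi)$ satisfies the *weak second order necessary condition* if

$$\langle d,\nabla^2_{xx}L(\hat x,\hat\lambda,\hat\psi)d\rangle\ge0\quad\text{for all } d \text{ orthogonal to the active constraint gradients.}\tag{$*$}$$

Polak and Tits [P1] constructed a multiplier method whose whole sequence converges with a finite penalty, provided, among other things, that every point satisfying $(*)$ is a strong local minimizer. They therefore needed an inner algorithm which avoids points violating $(*)$. Since the Hessian of the augmented Lagrangian is discontinuous, they devised a special Newton-like method, with an eigenvector calculation at each step. For first order inner algorithms they had to assume the unwanted points away. Later multiplier methods reach $(*)$ by similar means [A2].

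For $C^2$ functions such calculations are now known to be unnecessary: gradient descent avoids strict saddles from almost every initial point [L1]. The proof linearizes the iteration at the saddle. Its nonsmooth extensions need an active manifold [D3], or some continuity of the derivative of the iteration at the saddle [C1]. For problem (1), this is what strict complementarity supplies. Without it, gradient projection can violate the *strong* second order condition, on the critical cone, from an open set of initial points [N1]. That example leaves $(*)$ open. For general functions with Lipschitz gradient, randomized smoothing yields approximate second order conditions on convex combinations of nearby Hessians [G2], but it says nothing about the plain gradient method.

The difficulty is that the iterates might cross the surfaces of discontinuity forever, and a product of matrices can contract even if each factor has an expanding direction. We show that on tame problems, with short constant steps, such crossing does not occur. Our results are as follows.

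(i) Every convergent sequence of iterates is non-oscillating (Theorem 1).

(ii) From almost every initial point whose iterates stay in a compact set, the Hessians at the iterates have a positive semidefinite limit (Theorem 2 and Corollary 1).

(iii) For analytic data and almost every such initial point, gradient descent passes the second order stopping test of [P1]. Likewise, $(*)$ is attained by a multiplier method, under linear independence, and by relaxed gradient projection on polyhedra (Corollaries 2-4).

For gradient *flows*, non-oscillation is a strong form of Thom's gradient conjecture [K2]. It was recently proved by Ding [D4] for analytic functions; see [N2] for definable ones. We owe much to [D4]: the reduction in Lemma 1, the cuts and curved fibers of Section 3, and the plan of excluding excursions by one-way levels extended from spheres to balls. Measuring levels by the length of a curve of least slope goes back to [K1, D1]. Changing the energy variable fiber by fiber appears in [D5], and Lemma 5 is a relative of [D2].

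The theorems for flows do not apply to iterations, since a step may be much longer than the distance to the set in question. The main new ingredients are a potential for the transversal part of a finite step (Lemma 4), levels which cannot be jumped upwards (Lemmas 7 and 10), and an argument showing that the tangential motion eventually follows a single tame map.

## 2. Non-Oscillation and a Reduction

We call a set or a map *definable* if it is definable in the real field with restricted analytic functions and real powers. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under composition, maxima and differentiation. The facts (F1)-(F5) that we need about it are listed in the Appendix.

We consider the iteration

$$x_{k+1}=T(x_k),\qquad T(x)=x-M(x)^{-1}\nabla\varphi(x),\tag{2}$$

on an open set $\Omega\subset\mathbb R^n$.

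**Assumption 1:** The matrices $M(x)$ are symmetric and positive definite, $\varphi$ and $M$ are locally definable, and $\nabla\varphi$ and $M$ are locally Lipschitz. ∎

**Assumption 2:** For each stationary point $\hat x$ there is a $\beta<1$ such that $\frac\beta2x^TM(\hat x)x-\varphi(x)$ is convex near $\hat x$. ∎

If $M=I/\alpha$, Assumption 2 holds whenever $\nabla\varphi$ has a Lipschitz constant less than $1/\alpha$.

**Definition 1:** A sequence is *non-oscillating* if each definable set either contains all its terms from some index on, or omits all of them from some index on. ∎

**Theorem 1:** Under Assumptions 1 and 2, every sequence (2) which converges in $\Omega$ is non-oscillating. ∎

In particular, $G(x_k)$ is eventually monotone for each definable function $G$, and the secant directions at the limit converge unless the sequence is eventually constant. Some restriction on the step is necessary, as $\varphi=x^2/2$ with $1<\alpha<2$ shows.

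Until the end of Section 4 we suppose, for contradiction, that $x_k$ converges and oscillates. After an affine change of variables, $x_k\to0$ and $M(0)=I$. The Lipschitz constant of $(I-M^{-1})\nabla\varphi$ tends to zero at the origin. Hence $T$ is strongly monotone there, and is a bi-Lipschitz homeomorphism between neighborhoods of $0$. Sets are intersected with a small closed ball about $0$ before $T^{-1}$ is applied to them.

We write $\partial$ for derivatives and put $d_Z=\min\{1,\operatorname{dist}(\cdot,Z)\}$. Through Section 4, $c$ and $C$ denote positive constants, $u\lesssim v$ means $u\le Cv$, and $u\asymp v$ means $u\lesssim v\lesssim u$.

**Lemma 1:** There exist $p<n$ and a definable $C^3$ map $P$ from a bounded open subset of $\mathbb R^p$ onto a set $\Gamma\subset\mathbb R^n$, with bounded derivative and a linear left inverse $\pi$, such that the following hold. Call a definable set *thin* if its dimension is less than $p$, and let $\rho_k=\operatorname{dist}(x_k,\Gamma)$.

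(i) $\rho_k/d_Z(x_k)\to0$ for every thin $Z\subset\mathbb R^n$.

(ii) For large $k$, $\rho_k=|x_k-P(b_k)|$ with $b_k$ non-oscillating. For each thin $Z\subset\mathbb R^p$ there is a thin $Z'\subset\mathbb R^n$ with $d_{Z'}(x_k)\lesssim d_Z(b_k)$.

(iii) $\rho_k>0$ infinitely often. There is no non-oscillating sequence $(z_k,a_k)$ with $0<a_k\asymp\rho_k$ and $|x_k-z_k|=o(a_k)$.

**Proof:** Call a closed definable set *recurrent* if it contains $x_k$ for infinitely many $k$. Since definable sets are Boolean combinations of closed ones, some recurrent set $A_0$ also omits $x_k$ for infinitely many $k$. Take a nonprincipal ultrafilter $\mathfrak u$ containing the set of these indices.

Let $\mathcal I$ consist of the sequences which are $O(\operatorname{dist}(x_k,A))$ along $\mathfrak u$ for some recurrent $A$. They tend to zero along $\mathfrak u$. We use the following observation. If a definable set contains, along $\mathfrak u$, balls about $x_k$ whose radii form a sequence not in $\mathcal I$, then it contains $x_k$ for all large $k$. Indeed, otherwise the closure of its complement would be recurrent.

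Let $p$ be the least dimension of a definable set whose distance from $x_k$ is in $\mathcal I$. The boundary of $A_0$ shows that $p<n$. By (F2) and minimality, we may take this set to be a bounded graph $\Gamma$ as stated. For thin $Z$ we have $d_Z(x_k)\notin\mathcal I$. The observation, applied to the sets $\{\operatorname{dist}(\cdot,\Gamma)<\varepsilon d_Z\}$, gives (i).

Since $\bar\Gamma\setminus\Gamma$ is thin, a point of $\bar\Gamma$ nearest to $x_k$ eventually has the form $P(b_k)$. Given a thin $Z\subset\mathbb R^p$, put $Z'=P(Z)\cup(\bar\Gamma\setminus\Gamma)$. Lift a shortest segment from $b_k$ to $Z$ for as long as it stays in the domain of $P$. This gives $d_{Z'}(x_k)\le\rho_k+Cd_Z(b_k)$, and the inequality in (ii) follows from (i).

Suppose that $b_k$ lies in a definable set $U$ along $\mathfrak u$, and let $Z$ be the boundary of $U$. Along $\mathfrak u$, the set $\pi^{-1}(U)$ contains a ball about $x_k$ of radius $cd_Z(b_k)$. Hence $\pi x_k\in U$ eventually. Since $|\pi x_k-b_k|=o(d_Z(b_k))$, also $b_k\in U$ eventually. This proves (ii).

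If $\rho_k$ vanished eventually, $x_k=P(b_k)$ would be non-oscillating. Finally, take a recurrent $A$ with $\rho_k\lesssim\operatorname{dist}(x_k,A)$ along $\mathfrak u$. A sequence as in (iii) would satisfy $\operatorname{dist}(z_k,A)\ge ca_k$ along $\mathfrak u$, and hence eventually. This contradicts recurrence. ∎

A *type* is an ultrafilter of definable sets, all of which have interior points. A property holds *along* a type if it holds on some member, and $O$ and $o$ are understood in this sense. A *germ* is a definable function given on some member. Each real germ has a constant sign and a limit in $[-\infty,\infty]$ along the type. A variable *tends to* a type if it eventually lies in each member. Thus $b_k$ tends to a type $\mathfrak q$. (If $p=0$, the variable $b$ is absent and its germs are constants.)

At the base point $b$ we use the inner product $\langle v,v'\rangle=v^TM(P(b))v'$, and we denote adjoints by $*$. Put $m=n-p$. Let the columns of a definable $n\times m$ matrix $N(b)$ form an orthonormal basis of the normal space to $\Gamma$. After a linear change of $b$, the matrix $(\partial P,N)$ tends to an orthogonal matrix along $\mathfrak q$.

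Suppose that $b\to\mathfrak q$ and that $a=o(d_Z(b))$ for all thin $Z$. By (F3),

$$|b'-b|\lesssim a\ \Longrightarrow\ b'\to\mathfrak q\ \text{ and }\ R(b')/R(b)\to1\ \text{ for each positive germ } R.\tag{3}$$

Again by (F3), the derivative of $(b',v)\mapsto P(b')+N(b')v$ tends uniformly to that orthogonal matrix on the set $|b'-b|+|v|\le Ca$. Hence a point $x$ within $O(a)$ of $P(b)$ has unique *normal coordinates* $(b',v)$ in such a set. They are Lipschitz in $x$, and $|v|\asymp\operatorname{dist}(x,\Gamma)$.

From now on $(b_k,v_k)$ are the normal coordinates of $x_k$, and $\rho_k=|v_k|$. This moves $b_k$ by $O(\rho_k)$ and changes $\rho_k$ by a bounded factor, so $b_k\to\mathfrak q$, and (i), (iii) and the inequality in (ii) remain valid. Put

$$S_0=\pi TP,\qquad\omega(b)=|TP(b)-P(S_0b)|+\operatorname{dist}(T^{-1}P(b),\Gamma).$$

**Lemma 2:** If $b\to\mathfrak q$, then $S_0b\to\mathfrak q$. Every positive germ $R$ satisfies $R\circ S_0\asymp R$ and $R(b_{k+1})\asymp R(b_k)$. Moreover,

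$$\omega(b_k)\lesssim\rho_{k-1}+\rho_k+\rho_{k+1},\qquad\rho_{k+1}+\omega(b_{k+1})\asymp\rho_k+\omega(b_k).\tag{4}$$

**Proof:** For thin $Z'$ we have $d_{Z'}(x_{k+1})\asymp d_{T^{-1}Z'}(x_k)$. By Lemma 1, therefore,

$$|S_0b_k-b_{k+1}|\lesssim\rho_k+\rho_{k+1}=o(d_Z(b_{k+1}))$$

for every thin $Z$. Thus $S_0b_k\to\mathfrak q$, which proves the first assertion.

We show by induction on $\dim Z$ that $d_Z(x_k)\ge e^{-Ck}$ for large $k$, for each compact thin $Z\subset\mathbb R^n$. Let $Z_1=T^{-1}Z$. The ratio $d_{Z_1}(x_k)/d_Z(x_k)$ has a limit, since we may replace $x_k$ by $P(b_k)$ in it. If the limit is not zero, then $d_Z(x_{k+1})\ge cd_Z(x_k)$, which suffices. Otherwise, the points of $Z_1$ nearest to $x_k$ lie in $Z_2=\overline{Z_1\setminus Z}$. Then (F4) gives $d_Z(x_k)\ge c\,d_{Z\cap Z_2}(x_k)^C$, and $\dim(Z\cap Z_2)<\dim Z$. This completes the induction.

By (F4) and Lemma 1(ii), it follows that $\log R(b_k)=O(k)$. By (3), $R(b_{k+1})/R(b_k)$ converges to the limit of $(R\circ S_0)/R$. That limit must therefore be finite and positive. The relations (4) now follow from the Lipschitz continuity of $T$ and $T^{-1}$. ∎

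## 3. A Potential for the Transversal Motion

A *cut* is a partition of the positive germs at $\mathfrak q$ into a lower class $\mathcal L$ and an upper class $\mathcal U$. We require that each class be closed under positive constant multiples, that each lower germ be less than each upper germ, that $d_Z\in\mathcal U$ for all thin $Z$, and that $\omega\in\mathcal L\cup\{0\}$. By cell decomposition, the sets

$$\{(b,r)\mid b\in U,\ \ell(b)<r<R(b)\},\qquad U\in\mathfrak q,\quad\ell\in\mathcal L\cup\{0\},\quad R\in\mathcal U,\tag{5}$$

generate a type.

Call a positive germ $\ell$ a *radius* if $\omega\lesssim\ell$ and $\ell=o(d_Z)$ for all thin $Z$. We denote by $\mathfrak p_\ell$ the type of the cut whose lower class consists of the germs $O(\ell)$.

A *frame* consists of a type, a base variable $q$, a scale $a(q)$ and a fiber $Y\subset\mathbb R^m$. We use three kinds.

- **(B)** $q=b$ tends to $\mathfrak q$, $a$ is a radius, and $Y$ is a closed ball.
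- **(S)** $q=(b,r)$ tends to the type of a cut, $a=r$, and $Y$ is the unit sphere.
- **(B′)** $q=b$, $a=t\ell(b)$ for a radius $\ell$, and $Y$ is a closed ball. Here $(b,t\ell(b))$ tends to $\mathfrak p_\ell$. Germs may depend on $t$, but $t$ is held fixed in all derivatives and displacements.

We say that $q'$ is *near* $q$ if $|b'-b|\lesssim a(q)$ and, in frame (S), $r'\asymp r$.

**Lemma 3:** If $q$ tends to the type of a frame, so do the points $q'$ near $q$, and $a(q')\asymp a(q)$. Every germ $\gamma$ satisfies $a|\partial\gamma|\lesssim|\gamma|$. If $\gamma$ is bounded, then

$$a|\partial\gamma|=o(1),\qquad|\gamma(q')-\gamma(q)|=o(|q'-q|/a).$$

**Proof:** The first assertion follows from (3) and (5). In frames (B) and (S), apply it to the complement of the exceptional set in (F3) to get the second. In frame (B′), differentiation at fixed $t$ is $\partial_b+t\,\partial\ell\,\partial_r$ with $t\,\partial\ell=o(1)$, so this case follows from (S). For bounded $\gamma$, apply the second assertion to $\gamma-\lim\gamma$. ∎

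Let $A=\partial_qP$ and $\nu=\nabla_qa$. We introduce coordinates by

$$X(q,y)=P+aW(q,y).$$

In frame (S) we take $W=Ny$. In the other frames $\nu=o(1)$, and we take $W=Ny-\tau A(A^*A)^{-1}\nu$, where $\tau$ is the bounded root of

$$|y|^2+\tau^2|A(A^*A)^{-1}\nu|^2=1+2\tau.$$

Thus $\tau=O(\,\big||y|-1\big|\,)$. In all frames $W=W(q,y)$ satisfies

$$K(q,W):=A^*W+\tfrac12(|W|^2-1)\nu=0.\tag{6}$$

All estimates below are uniform for $y$ in a bounded set, or on the sphere in frame (S). The vector $W$ is a Lipschitz function of $y$ and of the bounded germ $\Theta=(P,a,A,\nu,N)$. Also $\partial_yW=N+o(1)$ and, by Lemma 3, $a\,\partial_qW=o(1)$. Hence $(b,ay)$ are $C^1$-close to normal coordinates, and can be used in their place.

The point $TX(q,y)$ lies within $O(a)$ of $P(S_0b)$. In frame (S) its distance from $\Gamma$ is $\asymp r$, because $\omega=o(r)$. It therefore has coordinates $(q^+,y^+)$, where $y^+$ is bounded and $q^+$ is near $S_0b$, or near $(S_0b,r)$ in frame (S). By Lemmas 2 and 3, $q^+$ tends to the type when $q$ does, and $a(q^+)\asymp a(q)$. When $Y$ is a ball, we define functions of $y$ on a larger ball containing every $y^+$.

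A *section* is a germ with values in $Y$. A *transition* is a germ $S$ with $\partial S=O(1)$ such that $S(q)$ is near $S_0b$, or near $(S_0b,r)$ in frame (S). For each section $y$, the map $q\mapsto q^+(q,y(q))$ is a transition. Given a transition $S$, put $P_S=P\circ S$, $a_S=a\circ S$, and

$$s=|y^+-y|,\qquad\delta=|q^+-S(q)|/a,\qquad\theta=|\Theta\circ S-\Theta|.$$

Let $\mathcal N_S$ be the set of germs $\sigma\ge0$ such that $\sigma\le\gamma-\gamma\circ S$ for some bounded real germ $\gamma$. It is closed under sums and positive multiples. Since germs have constant sign, it contains $|\gamma\circ S-\gamma|$ for every bounded vector germ $\gamma$, and in particular it contains $\theta$. If a positive germ $D$ is not in $\mathcal N_S$, then every $\sigma\in\mathcal N_S$ is $o(D)$.

Fix a transition $S$ and a section $\bar y$, and write $\bar x=X(q,\bar y)$. We define

$$E(q,x)=\varphi(x)+\langle P_S-P,x-P\rangle+\frac{a_S-a}{2a}\left(|x-P|^2+a^2\right),$$

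$$G(q,x)=E(q,x)-E(q,\bar x),\qquad V(q,y)=\frac{G(q,X(q,y))}{a\,a_S},\qquad\bar e=s(q,\bar y)+\delta(q,\bar y)+\theta.$$

The next lemma shows that a step decreases the potential $V$, up to errors controlled by $\theta$ and $\delta$, and that $V$ in turn controls $\delta$. We write $\nabla V$ for the gradient along the fiber.

**Lemma 4:** The function $V$ is bounded, and

$$|\nabla V|\lesssim s+\theta+o(\delta),\tag{7}$$

$$V(q,y')\le V(q,y)-cs^2+C\left(|y'-y^+|^2+\theta^2\right)+o(\delta^2),\tag{8}$$

$$\delta\lesssim|V|+s+\bar e.\tag{9}$$

**Proof:** Let $x=X(q,y)$ and $\zeta=W-(Tx-P_S)/a_S$. Substitute $Tx=X(q^+,y^+)$ and use Lemma 3. With $\lambda=a(q^+)/a_S\asymp1$, and $S^b$ the $b$-component of $S$, we get

$$\zeta=N(y-\lambda y^+)-\partial P\,(b^+-S^b)/a_S+O(\theta)+o(s+\delta).\tag{10}$$

In the ball frames $\lambda=1+o(\delta)$. In frame (S), $|y-\lambda y^+|^2=(\lambda-1)^2+\lambda s^2$. Hence in all frames

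$$|\zeta|+\theta\asymp s+\delta+\theta.\tag{11}$$

We have $\nabla\varphi(x)=M(P)(x-Tx)+O(a|x-Tx|)$ and $|x-Tx|\lesssim\theta+a|\zeta|$. So the gradient of $E$, for the inner product at $b$, is

$$\nabla_xE=a_S\left(\zeta+O(\theta)+o(|\zeta|)\right).\tag{12}$$

It is $O(a)$ within distance $O(a)$ of $P$, so $V$ is bounded. Projecting (10) onto the fiber gives (7).

By Assumption 2, $\frac{a_S}{2a}|x|^2-E$ is convex in $x$ near $0$. Therefore, with $W'=W(q,y')$,

$$V(q,y')-V(q,y)\le\langle\nabla_xE/a_S,W'-W\rangle+\tfrac12|W'-W|^2.$$

Insert (10) and (12), and replace $y^+$ by $y'$. The principal part on the right is $-\frac12|y'-y|^2$ in the ball frames and $-\frac\lambda2|y'-y|^2$ in frame (S). The remainder is at most

$$|y'-y|\left(C|y'-y^+|+C\theta+o(s+\delta+|y'-y|)\right).$$

This gives (8).

Next we differentiate $E$ in $q$ at a fixed point $x=P+aW$, where now $W$ is any bounded vector. The derivative of $(|x-P|^2+a^2)/2a$ is $-K$, apart from the variation of the inner product. That variation contributes $O(a\theta)$ to $\nabla_qE$ in total. Since $(A,\nu)\circ S=(A,\nu)+O(\theta)$, we obtain

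$$\nabla_qE=(a\,\partial S^T-a_SI)K+\left[a(\partial S^T\nu-\nu)-A^*(P_S-P)\right]+O(a\theta).$$

The bracket does not depend on $x$, so it cancels in $G$. As $\partial\bar x=O(1)$, relations (6), (11) and (12) give

$$|\partial_qG(q,x)|\lesssim a\left(\bar e+|K(q,W)|\right).\tag{13}$$

Let $y(q)$ be a section and $x(q)=X(q,y(q))$. By Lemma 3, the derivative of $G(q,x(q))$ is $O(a|V|)$, and $\partial x=A+W\nu^T+o(1)$. The chain rule, with (6) and (11)-(13), yields

$$|(A+W\nu^T)^*\zeta|\lesssim|V|+\bar e+o(s+\delta).$$

By (10), the left side is at least $c\delta-C(s+\theta)$. Thus (9) holds for every section. It then holds uniformly, since otherwise definable choice would give a section along which it fails. ∎

**Lemma 5:** Let $\mathcal C_q$ be a definable family of nonempty compact subsets of a fixed cube. There is a $\sigma\in\mathcal N_S$ such that the Hausdorff distance between $\mathcal C_q$ and $\mathcal C_{q^+}$ is at most $\sigma+o(\delta)$.

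**Proof:** For $z$ in the cube, put $H(q,z)=\operatorname{dist}(z,\mathcal C_q)$. Let $z(q)$ be a definable maximizer of $|H(Sq,z)-H(q,z)|$, and let $\gamma(q)=H(q,z(q))$. The distance between $\mathcal C_q$ and $\mathcal C_{Sq}$ equals this maximum, which is at most $|\gamma\circ S-\gamma|+|z\circ S-z|\in\mathcal N_S$.

It remains to show that $|H(q',z)-H(q,z)|=o(|q'-q|/a)$, uniformly in $z$, for $q'$ near $q$. If $H$ is discontinuous somewhere over $q$, then $H(\cdot,z)$ is discontinuous at $q$ for some rational $z$. The set of such $q$ is thus definable and meager, and so it does not belong to the type.

At the points where $H$ is $C^1$, we have $a|\partial_qH|=o(1)$ uniformly. Otherwise we could choose a germ $z(q)$ of such points with $a|\partial_qH|\ge c$, contrary to Lemma 3 applied to $z(q)$ and $H(q,z(q))$. Integration along generic segments, together with continuity, completes the proof. ∎

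**Lemma 6:** Let $e\ge0$ be a bounded germ, let $\sigma\in\mathcal N_S$, and let $C_0>0$. There is a bounded definable function $\Psi$ such that, along the type,

$$\delta\le C_0(s+e+\sigma)\ \Longrightarrow\ s+\sigma\le\Psi(q,y)-\Psi(q^+,y^+)+Ce.$$

**Proof:** Apply Lemma A1 to the function $V(q,y)-w^2$, where $0\le w\le1+\sup s$. Let $\Lambda(q,v)$ be the resulting function. By Lemma 5, applied to the graph of $y\mapsto\Lambda(q,V(q,y))$, there is a $\sigma_0\in\mathcal N_S$ such that each $(q,y)$ admits a $y'$ with

$$|y'-y^+|+|\Lambda(q,V(q,y'))-\Lambda(q^+,V(q^+,y^+))|\le\sigma_0+o(\delta).$$

We may take $\sigma_0\ge\sigma+\theta$. Put $e_0=e+\sigma_0$. The bound on $\delta$ and (8) give

$$V(q,y')\le V(q,y)-cs^2+Ce_0^2.$$

Define

$$\Lambda_0(q,v)=\int_{-\infty}^v\min\{\partial_v\Lambda,\,1/e_0\},$$

with $1/0=\infty$. This function is bounded. It is definable, since the minimum switches a bounded number of times. It has the form $\chi(q,\Lambda(q,v))$ with $\chi$ definable and 1-Lipschitz in its second argument. Put $\Psi_0=\Lambda_0(q,V)$. Lemma 5, applied to the graph of $\chi(q,\cdot)$, gives a $\sigma_1\in\mathcal N_S$ with

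$$\Psi_0(q^+,y^+)\le\Psi_0(q,y')+\sigma_1+o(\delta).$$

Let $C_1$ be large. If $s\le C_1e_0$, then $\Psi_0(q,y')\le\Psi_0(q,y)+Ce_0$. If $s>C_1e_0$, then $V(q,y')\le V(q,y)-cs^2$, where we may take $c\le1$. By (7), each level in $[V(q,y)-cs^2,V(q,y)]$ is attained by $V-w^2$ at a point with gradient $O(s)$. Hence $\partial_v\Lambda_0\gtrsim1/s$ on this interval, and $\Psi_0(q,y')\le\Psi_0(q,y)-cs$. In both cases,

$$\Psi_0(q^+,y^+)\le\Psi_0(q,y)-cs+C(e+\sigma_0)+\sigma_1.$$

Choose a bounded $\gamma$ with $\gamma-\gamma\circ S\ge(C+1)\sigma_0+\sigma_1$. Since $\gamma(q^+)-\gamma(Sq)=o(s+e_0)$, a multiple of $\Psi_0+\gamma$ has the required property. ∎

We next construct levels of $V$ which can be crossed only downwards.

**Lemma 7:** Let $D$ be a bounded positive germ with $D\notin\mathcal N_S$ and $\bar e\lesssim D$. Put

$$H_\kappa=\operatorname{sgn}(V-\kappa D)\,|V-\kappa D|^{1/2},\qquad\Delta=s+\delta+D.$$

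Every open interval contains a nondegenerate compact interval $J$ for which there is an $\eta>0$ such that, along the type and uniformly for $\kappa\in J$,

$$H_\kappa(q,y)\le\eta\Delta\ \Longrightarrow\ H_\kappa(q^+,y^+)\le-\eta\Delta.\tag{14}$$

**Proof:** By Lemma A1, the values of $V/D$ at points where $|\nabla V|\le\varepsilon D$ form a set of measure at most $C\varepsilon$. This set consists of boundedly many intervals, whose endpoints have limits along the type. For small $\varepsilon$ we can therefore choose $J$ so that the set avoids a fixed neighborhood of $J$.

If $|H_\kappa|\le cD$ with $c$ small, then $V/D$ lies in this neighborhood, and (7) gives $D\lesssim s+o(\delta)$. In every case, (9) and the boundedness of $H_\kappa$ give $\delta\lesssim|H_\kappa|+s+D$. Together these imply $\Delta\lesssim|H_\kappa|+s$. For small $\eta$, the premise of (14) thus yields $\Delta\lesssim\max\{-H_\kappa,0\}+s$, with a constant independent of $\eta$.

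Apply Lemma 5 to the graph of $(y,\kappa)\mapsto H_\kappa(q,y)$. We obtain $(y',\kappa')$ within $o(\Delta)$ of $(y^+,\kappa)$ such that $H_\kappa(q^+,y^+)=H_{\kappa'}(q,y')+o(\Delta)$. By (8),

$$V(q,y')-\kappa'D\le\eta^2\Delta^2-\max\{-H_\kappa,0\}^2-cs^2+o(\Delta^2).$$

For small $\eta$ the right side is at most $-c\Delta^2$, and (14) follows. ∎

When several transitions $S_i$ are present, we attach the index $i$ to $\delta$, $\theta$ and $V$.

**Lemma 8:** There are finitely many transitions $S_i$ such that, along the type, each $y\in Y$ satisfies $\delta_i\le C(s+\theta_i)$ for some $i$.

**Proof:** The function $s(q,\cdot)$ is continuous on $Y$. Its local minimum values form a countable definable set, hence a finite set. So it is constant on each component of its set of local minimizers. Choose finitely many sections $\bar y_i$ which meet all these components, and put $S_i=q^+(q,\bar y_i)$. For the pair $(S_i,\bar y_i)$ we have $\bar e=\theta_i$.

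Given $y$, let $s_*=s(q,y)$, and let $Y_*$ be the component of $\{s\le s_*\}$ containing $y$. A minimizer of $s$ on $Y_*$ is a local minimizer on $Y$, so $Y_*$ contains some $\bar y_i$. Let $\delta_*=\max_{Y_*}\delta_i$. By (7), $|\nabla V_i|\lesssim s_*+\theta_i+o(\delta_*)$ on $Y_*$. Since $V_i(q,Y_*)$ is an interval containing zero, Lemma A1 gives the same bound for $|V_i|$ on $Y_*$. Now (9) yields $\delta_*\lesssim s_*+\theta_i$. ∎

## 4. Control of the Excursions and Proof of Theorem 1

We return to the sequence $x_k$ and choose a frame for it.

*Case I.* Some positive germ $R$ satisfies $0<\limsup\rho_k/R(b_k)<\infty$. Then $R$ is a radius, by Lemmas 1 and 2. We use frame (B) with $a=R$ and a large ball $Y$.

*Case II.* There is no such germ. Let $\mathcal U$ consist of the germs with $\rho_k/R(b_k)\to0$, and let $\mathcal L$ consist of those with $\limsup\rho_k/\ell(b_k)=\infty$. This is a cut, by Lemmas 1 and 2. We use frame (S) along its type $\mathfrak p$.

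In both cases write $x_k=X(q_k,y_k)$, whenever these coordinates are defined. In Case I, $q_k\to\mathfrak q$. In Case II we know only that $q_k=(b_k,\rho_k)$ lies in each member of $\mathfrak p$ infinitely often.

We say that a property holds *ultimately* if there is a member $U$ of the type such that it holds for all large $k$ with $q_k\in U$. This defines a filter on the indices. Along it, each germ evaluated at $q_k$ has the same limit as it has along the type.

**Lemma 9:** Suppose that, in Case II, $q_k$ does not tend to $\mathfrak p$. Let $S$ be a transition and let $e\ge0$ be a bounded germ such that $\delta\lesssim s+e$ ultimately. Then each $U\in\mathfrak p$ belongs to $\mathfrak p_\ell$ for some radius $\ell\in\mathcal L$ such that, along $\mathfrak p_\ell$, $S$ is a transition and

$$e\notin\mathcal N_S,\qquad|w|\lesssim e,\qquad\text{where } t=r/\ell(b)\ \text{ and }\ w=\log\frac{t\circ S}{t}.$$

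**Proof:** If $\mathcal L$ were empty, then $\omega=0$. By (4), $\rho_k$ would eventually be positive, and $q_k$ would tend to $\mathfrak p$. So there is an $\ell\in\mathcal L$ such that $t_k=\rho_k/\ell(b_k)\le1$ infinitely often. Increasing $\ell$ and shrinking $U$, we may suppose that $\ell\ge\omega$, that $U$ has the form (5), and that all the assumed bounds hold on $U$. Then $U\in\mathfrak p_\ell$.

The sequence $t_k$ is unbounded, and $1+t_{k+1}\asymp1+t_k$ by (4). Hence each member of $\mathfrak p_\ell$ contains arbitrarily late runs of consecutive $q_k$ over which $\log t_k$ rises by as much as we please. It also contains such runs over which $\log t_k$ falls by as much as we please. On these runs,

$$\log t_{k+1}-\log t_k=w(q_k)+O(\delta_k).$$

Apply Lemma 6 along $\mathfrak p_\ell$. If $e\in\mathcal N_S$, we get $\sum\delta_k\le C$ on each run in a suitable member. If $e=o(|w|)$, we get $\sum\delta_k\le C+o(1)\sum|w(q_k)|$. Since $w$ has constant sign, either alternative bounds all the rises or all the falls, which is impossible. ∎

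**Lemma 10:** Let $S$, $\bar y$ and $D$ satisfy the hypotheses of Lemma 7, and suppose that $\delta\lesssim s+D$ ultimately. Then $V(q_k,y_k)/D(q_k)$ has a limit in $[-\infty,\infty]$ along the filter.

**Proof:** It suffices to find, in each open interval, a $\kappa$ such that either $V\le\kappa D$ ultimately or $V>\kappa D$ ultimately. If $q_k$ tends to the type, this follows from (14).

Otherwise, choose $J$ and $U\in\mathfrak p$ so that (14) and the bounds on $\bar e$ and $D$ hold on $U$. Take $\ell$ from Lemma 9 with $e=D$. For the rest of the proof, asymptotic statements refer to $\mathfrak p_\ell$.

*Step 1: a level in the ball.* Use frame (B′) with $a=t\ell(b)$, and mark its objects by $\flat$. Take as section $\bar y(b,a)$ and as transition $S^\flat=S^b(b,a)$. Since $\tau=0$ on the unit sphere, the point $\bar x$ is the same in both frames, and so is $P_S$. The two predicted scales differ by the factor $e^w=1+O(D)$.

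By Lemma 3, every bounded germ $\gamma$ therefore satisfies

$$|\gamma\circ S^\flat-\gamma|\le|\gamma\circ S-\gamma|+o(D)=o(D).$$

Thus $D\notin\mathcal N_{S^\flat}$. The two vectors $\zeta$ at $\bar x$ differ by $O(D)$, so (11) gives $\bar e^\flat\lesssim D$. We may now apply Lemma 7 in frame (B′), with $D^\flat=e^wD$, to the interior of $J$. Fix a $\kappa$ for which (14) holds in both frames.

Put $Q(b,r)=\kappa D\,r\,a_S$, where $a_S$ refers to frame (S). Let $x$ have normal coordinates $(b,v)$ with $|v|=\rho$, and let $b'$ be its base point in frame (B′). Define

$$B_{\rm out}(x)=G((b,\rho),x)-Q(b,\rho),\qquad B_{\rm in}(x)=G^\flat(b',x)-Q(b',t\ell(b')).$$

In their respective frames, both functions equal $a\,a_SH_\kappa|H_\kappa|$.

*Step 2: comparison of the two levels.* Let $\rho\asymp a=t\ell(b)$, and put $\xi=\rho/a-1$. We claim that, for some germ $\mu(b,t)$,

$$B_{\rm out}(x)-B_{\rm in}(x)=\mu\,(\rho^2-a^2)+o\left(a^2(\xi^2+D^2)\right).\tag{15}$$

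The point $X^\flat(b,v/a)$ is within $o(a|\xi|)$ of $x$. Hence the coordinates $(b',y^\flat)$ of $x$ satisfy

$$|b'-b|=o(a|\xi|),\qquad|y^\flat|-1=(1+o(1))\xi.\tag{16}$$

For this fixed $x$, the quantity $K$ vanishes at $b'$ and is $o(|\xi|)$ between $b'$ and $b$. Also $|\partial Q|\lesssim aD$. By (13), replacing $b'$ by $b$ in $B_{\rm in}$ causes an error allowed in (15).

Put $u=N(b)v$ and $\bar u=\bar x-P$. After this replacement, the difference in (15) equals

$$\langle P_S(b,\rho)-P_S(b,a),u\rangle+\Upsilon(b,\rho)-\Upsilon(b,a)$$

plus a germ times $\rho^2-a^2$, where

$$\Upsilon(b,r)=\varphi(P)-\varphi(P+\bar u)-\langle P_S-P,\bar u\rangle-Q.$$

Since $u$ is normal at $b$, we have $\langle\partial_rP_S,u\rangle=O(a\theta)=o(aD)$. So the first term is $o(a^2D|\xi|)$.

Next, $\Upsilon=\langle TP-P_S,\bar u\rangle+O(r^2)=O(r^2)$. Apply Lemma 3 to the bounded germs $\Upsilon/r^2$ and $r\partial_r(\Upsilon/r^2)$. It shows that the second derivative of $\Upsilon$ with respect to $r^2$ is $o(r^{-2})$. Taylor's formula in the variable $r^2$ now proves (15).

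*Step 3: joining the levels.* Let

$$\mathcal W=\{\xi\le0,\ B_{\rm in}\le0\}\cup\{\xi>0,\ B_{\rm out}\le0\}.$$

We show that $x\in\mathcal W$ implies $Tx\in\mathcal W$. If both points are on the same side of $\xi=0$, this follows from (14).

Otherwise both points have $\rho\asymp a$. Let $\xi$ and $\xi^+$ be their radial coordinates. In each of the two frames,

$$|\xi|+|\xi^+|+D(q)+D(q^+)\lesssim\Delta.$$

Indeed, $|\xi^+-\xi|\lesssim|w|+\delta$ in frame (S), and $|\xi^+-\xi|\lesssim s$ in frame (B′) by (16). Moreover $D(q^+)-D(q)=o(\Delta)$, because $D$ is a bounded germ. Thus the error in (15) is $o(a^2\Delta^2)$ at both points.

Call the function which is in force at $x$ the old one, and the other the new one. Since $\mu$ has constant sign, the principal term of (15) has weakly opposite signs at $x$ and at $Tx$. So at one of these points the new function exceeds the old by at most $o(a^2\Delta^2)$.

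- If this point is $x$, the new function satisfies the premise of (14). It is therefore negative at $Tx$.
- If this point is $Tx$, the old function is at most $-ca^2\Delta^2$ there, by (14). Again the new function is negative at $Tx$.

These conclusions hold on a member of $\mathfrak p_\ell$. Hence they hold for one fixed large $t$ and all $b$ in a member of $\mathfrak q$. For this $t$ and large $k$, the points $x_k$ with $\xi>0$ have $q_k\in U$, so all late steps are covered. The sequence thus eventually stays in $\mathcal W$ or eventually stays outside it. Since $\xi>0$ ultimately, the proof is complete. ∎

**Proof of Theorem 1:** Call a finite family of transitions $S_i$ *admissible* if there are $\sigma_i\in\mathcal N_{S_i}$ such that, ultimately, each step satisfies $\delta_i\le C(s+\sigma_i)$ for some $i$. By Lemma 8 such families exist. Take one of least size. We claim that it has a single member.

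Suppose not. Let $D=\max_{i,j}|S_i-S_j|/a$, and number the transitions so that $D=|S_1-S_2|/a$. For bounded $\gamma$ we have $\gamma\circ S_i-\gamma\circ S_1=o(D)$. If $D\in\mathcal N_{S_1}$, it follows that $S_1$ alone is admissible. Hence $D\notin\mathcal N_{S_1}$, all the $\sigma_i$ are $o(D)$, and $\delta_1\lesssim s+D$ ultimately.

Along the filter we have

$$\liminf\,(s+\delta_i)/D=0\quad\text{for every } i.\tag{17}$$

Otherwise the steps which use $S_i$ would satisfy $D\lesssim s$. They could then use any other member of the family, and $S_i$ could be dropped.

Consider the set $\{y\in Y\mid s+\delta_1\le D\}$. By (17), it is not the case that $y_k$ ultimately avoids this set. On it $|\nabla V_1|\lesssim D$, by (7). So by Lemma A1 its image under $V_1$ consists of boundedly many intervals of length $O(D)$. Choose sections in this set whose values under $V_1$ meet each of the intervals.

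For one of these sections, $\bar y$, the quantity $|V_1(q_k,y_k)-V_1(q_k,\bar y)|/D$ has a finite lower limit. Let $V$ be the potential of the pair $(S_1,\bar y)$. Then $\bar e\lesssim D$, and Lemma 10 shows that $V(q_k,y_k)/D$ has a limit $\kappa_*$, which must be finite.

By (17), for $i=1,2$ the germ

$$\min_{y\in Y}\left\{\frac{s+\delta_i}{D}+\left|\frac VD-\kappa_*\right|\right\}$$

tends to zero. Let $\bar y_i$ be a minimizing section. Apply (9), for the pair $(S_1,\bar y_1)$, at the point $\bar y_2$. It gives $\delta_1(\bar y_2)=o(D)$. But then $D\le\delta_1(\bar y_2)+\delta_2(\bar y_2)=o(D)$, a contradiction. This proves the claim.

We thus have a transition $S$ and a $\sigma\in\mathcal N_S$ with $\delta\lesssim s+\sigma$ ultimately. It follows that $q_k$ tends to the type. Otherwise Lemma 9 would give a contradiction, on taking $e=\sigma$ and a set $U$ on which $\sigma\le\gamma-\gamma\circ S$ with $\gamma$ bounded.

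Lemma 6, with $e=0$, now gives $\sum|y_{k+1}-y_k|<\infty$. So $y_k$ converges to some $y_\infty$. In Case I, $|y_k|-\rho_k/R(b_k)\to0$, so $y_\infty\ne0$. In Case II, $|y_\infty|=1$. In both cases $z_k=X(q_k,y_\infty)$ and $a_k=a(q_k)$ form a sequence forbidden by Lemma 1(iii). This completes the proof. ∎

## 5. Second Order Conditions without Strict Complementarity

**Theorem 2:** Suppose that Assumptions 1 and 2 hold and that $T$ is locally bi-Lipschitz on $\Omega$. Consider the initial points $x_0$ for which the sequence (2) stays in a compact subset of $\Omega$ and $|x_{k+1}-x_k|\to0$.

(i) For all such $x_0$, the sequence converges to a stationary point and is non-oscillating.

(ii) For all such $x_0$ outside a set of measure zero, $\varphi$ is $C^2$ near each $x_k$, and $\nabla^2\varphi(x_k)$ converges to a positive semidefinite matrix.

**Proof:** (i) All accumulation points are stationary. By Assumption 2, for large $k$ the step decreases $\varphi$ by at least a constant times $|x_{k+1}-x_k|^2$, and $|x_{k+1}-x_k|\asymp|\nabla\varphi(x_k)|$. A descent sequence with these two properties converges if it has an accumulation point near which $\varphi$ is definable [K1, A1]. Now apply Theorem 1.

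(ii) The points near which $\varphi$ or $M$ fails to be $C^2$ form a null set, and preimages of null sets under $T$ are null. So almost every sequence avoids these points. The entries of $\nabla^2\varphi$ are bounded and definable near the limit $\hat x$. By (i), $\nabla^2\varphi(x_k)$ therefore converges to a matrix $H$, and $\partial T(x_k)\to I-M(\hat x)^{-1}H$. If $H$ is not positive semidefinite, this limit has spectral radius greater than one.

Let $A$ be any matrix with spectral radius greater than one. Choose an invariant splitting $\mathbb R^n=E_+\oplus E_-$ with $E_+\neq0$, together with norms and numbers $1<\beta_1<\beta_2$, such that $|Av|\ge\beta_2|v|$ on $E_+$ and $|Av|\le\beta_1|v|$ on $E_-$.

Suppose that $T-A$ has a sufficiently small Lipschitz constant on a bounded set $U$. Consider two sequences which stay in $U$. If the $E_+$ component of their difference ever exceeds the $E_-$ component, it continues to do so and grows geometrically. This is impossible. So the points whose iterates all stay in $U$ lie on a Lipschitz graph over $E_-$, and form a null set.

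Now take a closed rational ball in $\Omega$, and consider its subset on which $T$ is locally $C^1$ and $\|\partial T-A\|<\varepsilon$. By (F5), this subset is a finite union of sets on each of which $T-A$ has Lipschitz constant at most $C(n)\varepsilon$. If $\varepsilon=\varepsilon(A)$ is small enough, the preceding paragraph applies to each piece.

Countably many of the balls with center $A$ and radius $\varepsilon(A)$ cover all matrices of spectral radius greater than one. We obtain countably many definable pieces in all. By (i), a sequence whose $H$ is not positive semidefinite eventually stays in one piece. Its initial point thus lies in a countable union of null sets. ∎

**Corollary 1:** Let $\varphi$ be locally definable on an open convex set $\Omega$, and let $\nabla\varphi$ have a Lipschitz constant less than $1/\alpha$. Then the conclusions of Theorem 2 hold for those sequences $x_{k+1}=x_k-\alpha\nabla\varphi(x_k)$ which stay in a compact subset of $\Omega$.

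**Proof:** The map $T$ is bi-Lipschitz, and the steps tend to zero by the descent lemma. ∎

We now turn to problem (1), with $f$, $g$ and $h$ analytic on an open convex set $\Omega$. From here on, $c>0$ is the penalty in the augmented Lagrangian

$$F(x,\lambda,\psi,c)=f+\frac1{2c}\left(|(\lambda+cg)_+|^2-|\lambda|^2\right)+\langle\psi,h\rangle+\frac c2|h|^2.$$

**Corollary 2:** Fix $(\lambda,\psi,c)$ and apply the method of Corollary 1 to $\varphi=F(\cdot,\lambda,\psi,c)$, under the same conditions on the step and the iterates. Then the index set $\{j\mid\lambda^j+cg^j(x_k)>0\}$ is eventually constant. For almost every such initial point, the first and second order tests (44a) and (44b) of [P1] are satisfied for all large $k$, whatever the positive tolerances.

**Proof:** The tests ask that $\nabla_xF$ be small and that a certain matrix be nearly positive semidefinite. For almost every initial point, the iterates avoid the zeros of those functions $\lambda^j+cg^j$ which do not vanish identically. At such iterates the matrix is $\nabla_{xx}^2F$ plus terms $c\nabla g^j\nabla g^{jT}$, so Corollary 1 applies. ∎

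To obtain a complete method we use the multiplier function of Glad and Polak [G1], with a penalty test of their kind.

**Assumption 3:** At each $x\in\Omega$, the gradients of the $h^j$ and of those $g^j$ with $g^j(x)\ge0$ are linearly independent. ∎

Let $\mu(x)=(\lambda(x),\psi(x))$ minimize $|\nabla_xL(x,\lambda,\psi)|^2+\sum_j(g^j(x)\lambda^j)^2$. By Assumption 3, $\mu$ is well defined and analytic. Put

$$\Phi_c(x)=F(x,\mu(x),c),\qquad r_c(x)=\left(\max\{g(x),-\lambda(x)/c\},\ h(x)\right).$$

**Algorithm 1**

*Data:* $x_0\in\Omega$, and step sizes $\alpha_c>0$ such that $\nabla\Phi_c$ has a Lipschitz constant less than $1/\alpha_c$ on $\Omega$.

*Step 0:* Set $k=0$ and $c=1$.

*Step 1:* While $|\nabla\Phi_c(x_k)|<|r_c(x_k)|$, double $c$.

*Step 2:* Set $x_{k+1}=x_k-\alpha_c\nabla\Phi_c(x_k)$, increase $k$ by one, and return to Step 1. ∎

Evaluating $\nabla\Phi_c$ involves second derivatives of the data, but the algorithm never looks for negative curvature.

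**Corollary 3:** Suppose that the data are analytic, that Assumption 3 holds, and that the iterates of Algorithm 1 stay in a compact subset of $\Omega$. Then the penalty is increased finitely often, and $(x_k,\mu(x_k))$ converges to a Kuhn-Tucker triplet. For all such $x_0$ outside a set of measure zero, this triplet satisfies $(*)$.

**Proof:** Let $J$ be the matrix whose columns are all the constraint gradients. Then $\nabla\Phi_c=\nabla_xL+(cJ+\nabla\mu)r_c$. The normal equations for $\mu$ read $J^T\nabla_xL=-\left(((g^j)^2\lambda^j)_j,\,0\right)$. Considering the two branches of $r_c$ separately, we find that on compact sets

$$c^{-1}J^T\nabla\Phi_c=\left[J^TJ+\operatorname{diag}\left(\min\{g,0\}^2,0\right)+O(1/c)\right]r_c.$$

The sum of the first two matrices is continuous, and positive definite by Assumption 3. Hence no doubling occurs once $c$ is large. By Corollary 1, $x_k$ converges to a point $\hat x$ with $\nabla\Phi_c(\hat x)=0$. Step 1 then gives $r_c(\hat x)=0$, and these two equations are the Kuhn-Tucker conditions.

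The iterate at which $c$ becomes constant is the image of $x_0$ under one of countably many bi-Lipschitz maps. So Theorem 2(ii) holds for almost every $x_0$. The set $I=\{j\mid\lambda^j(x_k)+cg^j(x_k)>0\}$ is eventually constant. As in Corollary 2, for almost every $x_0$ the function $\Phi_c$ agrees near each late iterate with

$$\Phi^I=f+\sum_{j\in I}\left(\lambda^jg^j+\frac c2(g^j)^2\right)-\frac1{2c}\sum_{j\notin I}(\lambda^j)^2+\langle\psi,h\rangle+\frac c2|h|^2.$$

Thus $\nabla^2\Phi^I(\hat x)$ is positive semidefinite. We have $g^j(\hat x)=0$ for $j\in I$, and $\lambda^j(\hat x)=0$ for $j\notin I$. For $d$ as in $(*)$, it follows that

$$0\le\langle d,\nabla^2\Phi^I(\hat x)d\rangle=\langle d,\nabla^2_{xx}L\,d\rangle-\frac1c\sum_{j\notin I}\langle\nabla\lambda^j(\hat x),d\rangle^2,$$

which gives $(*)$. ∎

Our last result uses the variable metric in (2).

**Corollary 4:** Let $\mathcal F$ be a nonempty polyhedron contained in an open convex set $\Omega$. Let $f$ be analytic on $\Omega$, with $L_f$-Lipschitz gradient. Take $0<\alpha<1/L_f$ and $0<\vartheta\le4/5$, and let

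$$x_{k+1}=(1-\vartheta)x_k+\vartheta\,p(x_k),\qquad p(x)=\operatorname{proj}_{\mathcal F}(x-\alpha\nabla f(x)).$$

If the iterates stay in a compact subset of $\Omega$, they converge to a Kuhn-Tucker point of $f$ on $\mathcal F$, and the set of constraints active at $p(x_k)$ is eventually constant. For almost every such $x_0\in\Omega$, the limit satisfies $(*)$.

**Proof:** Let $Q=I-\alpha\nabla^2f$, and let $\varphi$ be the forward-backward envelope [S1],

$$\varphi=f-\frac\alpha2|\nabla f|^2+\frac1{2\alpha}\operatorname{dist}^2(x-\alpha\nabla f,\mathcal F).$$

Then $\alpha\nabla\varphi=Q(x-p)$, so the iteration is (2) with $M=Q/(\alpha\vartheta)$. Where $\varphi$ is $C^2$,

$$\alpha\nabla^2\varphi=Q-Q\Pi Q+O(|x-p|).$$

Here $\Pi$ is the derivative of the projection, and is symmetric and positive semidefinite. Hence Assumption 2 holds with any $\beta\in(\vartheta,1)$.

The projection is firmly nonexpansive, which gives

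$$\langle p(x)-p(x'),x-x'\rangle\ge-\tfrac14(\alpha L_f)^2|x-x'|^2.$$

So $T$ is strongly monotone and bi-Lipschitz. The numbers $\varepsilon_k=\operatorname{dist}(x_k,\mathcal F)$ decrease geometrically. The variational inequality for the projection then gives

$$f(x_{k+1})\le f(x_k)-\frac{\vartheta}{2\alpha}|p(x_k)-x_k|^2+O(\varepsilon_k).$$

Thus the steps tend to zero, and Theorem 2 applies.

Let $\Pi_0$ be the orthogonal projector onto the subspace in $(*)$. Near the limit, the projection onto $\mathcal F$ commutes with small translations in this subspace, so $\Pi\succeq\Pi_0$. Theorem 2(ii) gives $Q\succeq Q\Pi_0Q$ at $\hat x$, that is, $\|Q^{1/2}\Pi_0\|\le1$. This is $(*)$. ∎

## Conclusion

On tame problems, a convergent gradient iteration with short constant steps eventually stays in a single piece of any finite tame partition. As a result, discontinuities of the Hessian do not prevent it from avoiding saddle points, and neither strict complementarity nor a search for negative curvature is needed to reach $(*)$ from almost every initial point.

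Our results are asymptotic, and give no bound on the time needed to leave a saddle. We have not treated line searches, gradient projection without relaxation, or the outer multiplier updates of sequential minimization methods.

## Appendix. Definable Sets

**(F1)** We use cell decomposition, definable choice, the monotonicity theorem, uniform finiteness, and the fact that definable maps are $C^3$ off a set of smaller dimension. The boundary of a definable set has empty interior, and $\dim(\bar Z\setminus Z)<\dim Z$ for nonempty $Z$. See [D6].

**(F2)** A definable set of dimension $p$ is, up to a set of smaller dimension, a finite union of images of definable $C^3$ maps on open subsets of $\mathbb R^p$, each having a bounded derivative and a linear left inverse [D4, Lemma 2.1].

**(F3)** For a definable function $\gamma$ on $\mathbb R^j$ there is a closed definable $Z$, with $\dim Z<j$, off which $\gamma$ is $C^1$ and $d_Z|\partial\gamma|\le C|\gamma|$ [D4, Lemma 2.2].

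**(F4)** If $Z$ and $Z'$ are compact and definable, then $d_Z+d_{Z'}\ge c\,(d_{Z\cap Z'})^C$. A continuous definable function on a bounded open set with boundary $Z$ is $O(d_Z^{-C})$. These are Łojasiewicz inequalities [D6].

**(F5)** Each definable subset of $\mathbb R^n$ is a finite union of definable sets, in each of which any two points $x,x'$ are joined by a curve of length at most $C(n)|x-x'|$ [K3].

**Lemma A1:** Let $Y$ be a closed ball or a sphere, or the product of one of these with a compact interval. Let $G(q,z)$ be definable, and $C^1$ in $z\in Y$. There is a bounded definable function $\Lambda(q,v)$, continuous and nondecreasing in $v$, such that for each $q$ and all but finitely many $v$,

$$G(q,z)=v\ \Longrightarrow\ \partial_v\Lambda(q,v)\,|\nabla_zG(q,z)|\ge1.$$

In particular, the values of $G(q,\cdot)$ at points where $|\nabla_zG|\le\varepsilon$ form a set of measure at most $C\varepsilon$, with $C$ independent of $q$.

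**Proof:** On each nonempty level set choose, definably, a point $z(q,v)$ minimizing $|\nabla_zG|$. Where $z$ is differentiable in $v$, we have $1=\langle\nabla_zG,\partial_vz\rangle$. Let $\Lambda(q,v)$ be the integral of $\sum_i|\partial_vz^i|$ over the attained levels below $v$. Each coordinate $z^i(q,\cdot)$ is bounded, and is continuous and monotone on each of boundedly many intervals. Hence $\Lambda$ is a sum of boundedly many increments of these coordinates. It is therefore definable and bounded. ∎

## Bibliography

[A1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16 (2005), pp. 531-547.

[A2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, Second-order negative-curvature methods for box-constrained and general constrained optimization, Comput. Optim. Appl., 45 (2010), pp. 209-236.

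[C1] P. Cheridito, A. Jentzen and F. Rossmannek, Gradient descent provably escapes saddle points in the training of shallow ReLU networks, J. Optim. Theory Appl., 203 (2024).

[D1] D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, Ann. Polon. Math., 127 (2021), pp. 13-50.

[D2] A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, Ann. Inst. Fourier, 67 (2017), pp. 2201-2223.

[D3] D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, Found. Comput. Math., 22 (2022), pp. 561-606.

[D4] Y. Ding, Non-oscillation of real analytic gradient trajectories, arXiv:2612.21513, 2026.

[D5] T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.

[D6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996), pp. 497-540.

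[G1] T. Glad and E. Polak, A multiplier method with automatic limitation of penalty growth, Math. Programming, 17 (1979), pp. 140-155.

[G2] J. Guan and A. M.-C. So, On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs, arXiv:2607.24122, 2026.

[K1] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier, 48 (1998), pp. 769-783.

[K2] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, Ann. of Math., 152 (2000), pp. 763-792.

[K3] K. Kurdyka and A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, Adv. Stud. Pure Math., 43 (2006), pp. 137-177.

[L1] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Programming, 176 (2019), pp. 311-337.

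[N1] M. Nouiehed, J. D. Lee and M. Razaviyayn, Convergence to second-order stationarity for constrained non-convex optimization, arXiv:1810.02024, 2018.

[N2] Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902, 2026.

[P1] E. Polak and A. L. Tits, A globally convergent, implementable multiplier method with automatic penalty limitation, Memorandum UCB/ERL M79/52, University of California, Berkeley, 1979.

[S1] L. Stella, A. Themelis and P. Patrinos, Forward-backward quasi-Newton methods for nonsmooth optimization problems, Comput. Optim. Appl., 67 (2017), pp. 443-487.
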